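\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pb}{p^{(\beta)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Temperature of Anchor-Corrected Self-Consuming Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to stabilize a generative model that trains on its own outputs is to move each synthetic sample toward the nearest of $K$ anchors, found by running $K$-means on the real data. As $K$ grows, the anchors represent the data density $p$ arbitrarily well. We show that the loop can nevertheless settle far from $p$, and we identify where. If samples in dimension $d$ move a fraction $\tau$ of the way to their anchors and synthetic data dominate, then the limit for large $K$ is proportional to $p^\beta$, where $\beta=2(d+\tau)/(\tau(d+2))$. Replacing each sample by its anchor gives $\beta=(2d+2)/(d+2)$, and gentler correction loses more diversity. Exactly one step size recovers $p$, and it is the same in every dimension: each sample should be \emph{reflected} through its anchor. We prove global, finite-sample convergence for exponential families on the torus, local convergence for general smooth models, and an explicit crossover law for Gaussians. The bias sets in when the ratio of synthetic to real data reaches order $K^{2/d}$.
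\end{abstract}

\section{Introduction}

Generative models that are retrained on their own samples can drift and collapse \cite{alemohammad,shumailov}. Gillman et al.\ \cite{gillman} proposed correcting the samples first. They prove stability for an idealized corrector, which mixes the current model with the optimal one. Since the optimal model is unknown, they suggest a substitute for general data: map or morph each sample toward its nearest representative ``anchor''. Their MNIST experiments use $K$-means centroids as anchors.

The idealized corrector pulls toward the right distribution by definition. In this paper we ask: \emph{toward which distribution does the anchor corrector pull?}

The natural guess is that it pulls toward the data density $p$, up to an error that vanishes as $K\to\infty$. Indeed, snapping samples of $p$ to their anchors moves $p$ by only $O(K^{-1/d})$ in Wasserstein distance. This guess is wrong. The bias that the corrector adds in one generation and the restoring force that it supplies both have order $K^{-2/d}$. Their balance has a nontrivial limit, which can be computed exactly in every dimension.

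Our \textbf{main findings} (Theorems~\ref{thm:main}, \ref{thm:local}, \ref{thm:lloyd} and \ref{thm:gauss}) are these.
\begin{enumerate}[(1)]
\item Moving samples a fraction $\tau$ of the way to their anchors drives the loop to the tempered density
\begin{equation}\label{eq:beta}
\pb:=\frac{p^\beta}{\int p^\beta},\qquad \beta=\frac{2(d+\tau)}{\tau(d+2)}.
\end{equation}
For snapping ($\tau=1$), the exponent is $4/3$ in one dimension and increases to $2$ with $d$. As $\tau\to0$, the limit concentrates on the modes of $p$.
\item Reflection through the anchor ($\tau=2$) gives $\beta=1$. It also works for anchors that are merely a fixed point of Lloyd's algorithm with well-shaped cells.
\item The transition from the real-data fit to $\pb$ occurs at a synthetic-to-real ratio of order $K^{2/d}$. For isotropic Gaussians we compute the whole transition curve.
\end{enumerate}

\section{Related Work}

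\subsection{Limits of Self-Consuming Loops}

Bertrand et al.\ \cite{bertrand} prove local stability when enough real data are retained, and \cite{gillman} improves their bound under idealized correction. That analysis does not cover the anchor corrector. Several later papers identify the limit of a loop. Curation by a reward concentrates the model on maximizers of the reward \cite{ferbach}. Verified retraining in linear regression converges to the verifier's knowledge center, so the limiting bias equals the verifier's bias \cite{yi}.

Closest in spirit is the work of Khelifa et al.\ \cite{khelifa}, who find the limit of recursively trained diffusion models with truncated sampling. It is a mixture of smoothed copies of the data, and it tends to the standard Gaussian as real data vanish. Temperature appears in \cite{marchi,benati} as a parameter of the sampler. In our setting the sampler is exact and the corrector is fitted optimally to the true distribution. The temperature is produced by the geometry of the corrector.

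\subsection{Quantization and Diffusion Limits}

We use Zador's theorem on optimal quantization \cite{zador,grafluschgy} and a pointwise estimate of Graf, Luschgy and Pag\`es \cite{glp}. We also need quantization error to be locally isotropic. Our proof of this auxiliary fact adapts the perturbation idea that Zamir and Feder \cite{zamir} used for lattices; see \cite{boutoille} for Zador theorems with matrix-valued weights. No conjecture about optimal cell shapes is needed.

Our one-step expansion is a relative of Sheppard's correction for rounded data, and of the weak error expansions in \cite{lemaire}. Density-dependent diffusion limits are known for random walks on nearest-neighbor graphs \cite{ting,hashimoto}. Reflection through a conditional mean is the idea behind over-relaxed Monte Carlo \cite{adler}. To pass from one step to many, we use the ODE method of stochastic approximation \cite{benaim}. We are not aware of an earlier derivation of \eqref{eq:beta}, or of an earlier analysis of the anchor-corrected loop.

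\section{Overall Training Procedure}

The data live on the flat torus $\T^d=\R^d/\mathbb Z^d$, except in the Gaussian example, where they live on $\R^d$. Given a set $\mathcal C$ of $K$ anchors, let $Q(x)$ be the anchor nearest to $x$, and let $u(x)=x-Q(x)\in\R^d$ be the shortest displacement. Ties form a null set. The \emph{anchor corrector with step $\tau>0$} is
\[
\Pi_\tau(x):=x-\tau u(x).
\]
Thus $\tau=1$ is the corrector of \cite[Section 6]{gillman}, $\tau<1$ morphs a sample toward its anchor, and $\tau=2$ reflects it through its anchor.

Let $\hat p$ be the empirical distribution of $n$ real samples, and let $\theta_0$ be the maximum likelihood fit to them. The loop repeats two steps.
\begin{enumerate}[A.]
\item Draw $\tilde x_1,\dots,\tilde x_N$ independently from $p_{\theta_t}$.
\item Refit on the real and corrected samples:
\begin{equation}\label{eq:loop}
\theta_{t+1}=\argmax_\theta\Big[w\,\E_{\hat p}\log p_\theta+\frac{1-w}{N}\sum_{i=1}^N\log p_\theta(\Pi_\tau\tilde x_i)\Big],\qquad w:=\frac1{1+\lambda}.
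\end{equation}
\end{enumerate}
Here $\lambda$ is the synthetic-to-real ratio. The procedure of \cite{gillman} has $N=\lfloor\lambda n\rfloor$. We let $N$ and $\lambda$ vary separately, and we allow $\lambda=\infty$ (no real data in the refit) and $N=\infty$ (exact expectations). The real data and the anchors are held fixed, so probabilities refer to the synthetic samples.

\section{Theoretical Analysis}

\subsection{Preliminaries}

Let $D(\mathcal C)=\int|u|^2p$ be the $K$-means objective, and let $D_K$ be its minimum over $K$ anchors.

\begin{definition}
The anchors are \emph{$M$-accurate} if $K\ge M$ and $D(\mathcal C)\le(1+1/M)D_K$. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly over $M$-accurate anchors.
\end{definition}

For fixed $K\ge M$, a minimizer of the empirical $K$-means objective is almost surely $M$-accurate for all large $n$ \cite{pollard}, \cite[Section 4]{grafluschgy}. So the anchors may be computed from the real data. Put
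\[
h:=K^{-2/d},\qquad a:=\frac2{d+2},\qquad m(x):=J_d\Big(\int p^{1-a}\Big)^{2/d}p(x)^{-a},
\]
where $J_d>0$ is Zador's constant, recalled in \eqref{eq:zador}. The quantity $hm(x)$ will be the local mean squared distance to the anchors. Note that $\beta=a(1+d/\tau)$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The data density $p$ is positive and $C^2$ on $\T^d$.
\item The models are $p_\theta=\exp(\theta\cdot T-\psi(\theta))$ with $\theta\in\R^k$, where $T:\T^d\to\R^k$ is real analytic and $1,T_1,\dots,T_k$ are linearly independent.
\end{enumerate}
\end{assumption}

The class need not contain $p$. We fix a reference parameter $\bar\theta$ and measure approximation error by
\[
\eta:=\big\|\nabla\log(p_{\bar\theta}/\pb)\big\|_\infty .
\]
Gradients without a subscript are taken in $x$. If $p=p_{\theta^\star}$, then $\bar\theta=\beta\theta^\star$ gives $\eta=0$. For any $p$ as above, trigonometric statistics of high enough degree make $\eta$ as small as desired.

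\subsection{Understanding the Corrector}

On smooth densities, the deterministic map $\Pi_\tau$ acts like a short step of a diffusion.

\begin{proposition}[One Step of Anchor Correction]\label{prop:step}
Under Assumption~\ref{ass}(1), for every positive density $q\in C^1$ and every $f\in C^3$,
\[
\int (f\circ\Pi_\tau-f)\,q=h\,\mathcal B(q,f)+o(h),
\]
uniformly over compact sets of pairs $(q,f)$, where
\begin{align}
\mathcal B(q,f)&:=\int q\Big(\frac{\tau^2m}{2d}\Delta f-\frac\tau2\nabla m\cdot\nabla f\Big)\label{eq:generator}\\
&\phantom{:}=-\frac{\tau^2}{2d}\int mq\,\nabla f\cdot\nabla\log\frac{q}{\pb}.\label{eq:dirichlet}
\end{align}
\end{proposition}

The drift in \eqref{eq:generator} points toward regions where anchors are dense, and it is linear in $\tau$. The diffusion that opposes it is quadratic in $\tau$. This is why a small step gives a cold limit.

\subsection{Iterative Fine-Tuning with Anchor Correction}

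Our main result says that the loop follows this diffusion to its equilibrium. The initial model need not be close to that equilibrium, and the convergence rate does not depend on the model class.

\begin{theorem}[Temperature of the Anchor-Corrected Loop]\label{thm:main}
Fix $\tau>0$, and suppose that Assumption~\ref{ass} holds with $\eta\le1$. There are $c,C>0$, depending only on $p,d,\tau$, with the following property. For all $R,\varepsilon>0$ there is an $M$ such that, for all $\delta\in(0,1)$ and integers $t_{\max}\ge1$, if the anchors are $M$-accurate, $\KL(p_{\theta_0}\|\pb)\le R$, and
\begin{equation}\label{eq:budget}
\lambda\ge MK^{2/d},\qquad N\ge MK^{2/d}\log(2t_{\max}/\delta),
\end{equation}
then with probability at least $1-\delta$ the iterates \eqref{eq:loop} exist and satisfy
\begin{equation}\label{eq:main}
\KL(p_{\theta_t}\|\pb)\le e^{-ct/K^{2/d}}\,\KL(p_{\theta_0}\|\pb)+C\eta+\varepsilon
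\qquad\text{for all }t\le t_{\max}.
\end{equation}
If $N=\infty$, then \eqref{eq:main} holds for all $t$.
\end{theorem}

The condition on $\lambda$ has the right order.

\begin{corollary}\label{cor:threshold}
Suppose that Assumption~\ref{ass} holds, $p=p_{\theta^\star}$, $N=\infty$, and $\theta_0$ lies in a fixed compact set. Take $M$-accurate anchors with $M\to\infty$.
\begin{enumerate}[(i)]
\item If $\lambda/K^{2/d}\to\infty$, then $\limsup_t|\theta_t-\beta\theta^\star|\to0$.
\item If $\lambda/K^{2/d}\to0$, then $\sup_t|\theta_t-\theta_0|\to0$.
\end{enumerate}
In particular, if $p$ is not uniform, then regime (i) recovers $p$ if and only if $\tau=2$.
\end{corollary}

These statements are proved in Appendix~\ref{app:main}.

\begin{remark}
With $N=\infty$ and no correction, $\theta_t=\theta_0$ for all $t$ and $\lambda$. So in regime (i), snapping turns an accurate fit into an inaccurate one. The benefit that \cite{gillman} proves for the idealized corrector at $\lambda<1$ therefore has no counterpart for snapping at large $\lambda$, however good the anchors are.
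\end{remark}

\begin{remark}
The corrector can be weakened in two ways, and neither removes the bias. Correcting each sample with a fixed positive probability only rescales $\mathcal B$, so the same proof gives the same $\beta$. Shortening the step increases $\beta$. In both cases the required $M$ may grow.
\end{remark}

\subsection{Other Models and Other Anchors}

The exponent is not special to exponential families. For a general smooth class we use local maximization in \eqref{eq:loop}, as in \cite{bertrand,gillman}.

\begin{theorem}[Smooth Models]\label{thm:local}
Suppose that Assumption~\ref{ass}(1) holds, $\log p_\theta(x)$ is jointly smooth, and $p_{\bar\theta}=\pb$ at an interior parameter with nonsingular Fisher information $\mathcal I$. Write $\|y\|^2=y^\top\mathcal Iy$. Let $N=\infty$, and maximize in \eqref{eq:loop} over a fixed, sufficiently small closed ball $U$ about $\bar\theta$. There are $r,c>0$ such that, for every $\varepsilon>0$ and all large $M$, if the anchors are $M$-accurate, $\lambda\ge MK^{2/d}$, and the loop starts at any $\theta_0$ with $\|\theta_0-\bar\theta\|\le r$, then
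\[
\|\theta_t-\bar\theta\|\le(1-ch)^t\|\theta_0-\bar\theta\|+\varepsilon\qquad\text{for all }t.
\]
\end{theorem}

Lloyd's algorithm may stop far from the optimal distortion. Reflection tolerates this, at every ratio $\lambda$.

\begin{theorem}[Reflection without Optimal Anchors]\label{thm:lloyd}
Suppose that Assumption~\ref{ass} holds, $p=p_{\theta^\star}$, $\tau=2$ and $N=\infty$. For all $\alpha,R>0$ there are $\ell_0,c,C>0$ such that the following holds. Suppose that $|u|\le\ell\le\ell_0$ and that every Voronoi cell $W_i$ satisfies
\[
\int_{W_i}u\,p=0,\qquad \int_{W_i}uu^\top p\succeq\alpha\ell^2\Big(\int_{W_i}p\Big)I.
\]
If $V_0:=\KL(p_{\theta_0}\|p)\le R$, then for all $\lambda\in(0,\infty]$ and all $t$,
\[
\KL(p_{\theta_t}\|p)\le\big((1-w)(1-c\ell^2)\big)^tV_0+\frac{V_0}{1+c\lambda\ell^2}+C\ell^2 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:other}.

\section{Toy Example: Gaussian}

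Let $p=\mathcal N(0,\Sigma_\star)$ on $\R^d$ with $\Sigma_\star\succ0$, and fit Gaussians $p_{\theta_t}=\mathcal N(\nu_t,\Sigma_t)$ with unrestricted mean and covariance. To control the tails, we add to the definition of $M$-accuracy that $\mathcal C$ is within Hausdorff distance $K^{-1/d}$ of a minimizer of $D$. Empirical minimizers again qualify for large $n$ \cite[Section 4]{grafluschgy}.

\begin{theorem}[Gaussian Limit and Crossover]\label{thm:gauss}
Fix $\tau>0$ and $\kappa\ge0$, and consider either of the following cases.
\begin{enumerate}[(a)]
\item $\kappa=0$, and $\bar\Sigma:=\Sigma_\star/\beta$.
\item $\Sigma_\star=I$, $\tau\le2$, and $\bar\Sigma:=vI$, where $v$ is the unique root in $[1/\beta,1]$ of
\begin{equation}\label{eq:crossover}
\kappa(1-v)(1-av)^{1+d/2}=A(\beta v-1),\qquad A:=\frac{2\pi J_d(d+2)\tau^2}{d^2}.
\end{equation}
\end{enumerate}
For every $\varepsilon>0$ there are $L,M$ such that the following holds. Suppose that the anchors are $M$-accurate, $N$ satisfies \eqref{eq:budget}, and
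\[
|\nu_0|+\|\Sigma_0-\Sigma_\star\|\le\frac1M,\qquad \Big|\frac{K^{2/d}}{1+\lambda}-\kappa\Big|\le\frac1M .
\]
Then with probability at least $1-\delta$, we have $|\nu_t|+\|\Sigma_t-\bar\Sigma\|\le\varepsilon$ whenever $LK^{2/d}\le t\le t_{\max}$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.

\begin{example}
When synthetic data dominate, snapping retains $3/4$ of the variance on the line and $2/3$ of the covariance in the plane. Moving halfway to the anchor in the plane retains only $2/5$. Reflection retains all of it.
\end{example}

\section{Conclusion}

An anchor corrector has a target distribution of its own, which is a power of the data density. The power depends only on the dimension and the step size. Adding anchors raises the synthetic ratio at which this target takes over, but it does not move the target to the truth. Reflecting samples through the same anchors does, and it requires no knowledge of the density or the dimension. Natural next steps are data on manifolds, where we expect the intrinsic dimension to replace $d$, and learners other than maximum likelihood.

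\appendix

\section{Mathematical Theory: The Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Mathematical Setup and Notation}

We use two classical results. Zador's theorem \cite[Theorem 6.2]{grafluschgy} says that, for a density $g$ on $\R^d$ with finite third moment,
\begin{equation}\label{eq:zador}
\lim_{K\to\infty}K^{2/d}\min_{|\mathcal C|\le K}\int\mathrm{dist}(x,\mathcal C)^2g(x)\,dx=J_d\Big(\int g^{d/(d+2)}\Big)^{1+2/d}.
\end{equation}
The log-Sobolev inequality on the torus and the Holley--Stroock perturbation lemma \cite[Chapter 5]{bgl} give, for smooth positive densities $q,g$ on $\T^d$,
\begin{equation}\label{eq:lsi}
\KL(q\|g)\le C_0\,\frac{\max g}{\min g}\int q\,|\nabla\log(q/g)|^2,
\end{equation}
with $C_0$ an absolute constant.

For exponential families, including the Gaussians with $T(x)=(x,xx^\top)$, we use the mean parameter $\mu=\E_{p_\theta}T$. The map $\theta\mapsto\mu$ is a diffeomorphism onto an open convex set $\mathcal M$. Maximum likelihood matches moments, so $\mu_0=\E_{\hat p}T$ and
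\begin{equation}\label{eq:moment}
\mu_{t+1}=w\mu_0+\frac{1-w}N\sum_{i=1}^NT(\Pi_\tau\tilde x_i)
\end{equation}
whenever the right side lies in $\mathcal M$. The function $V(\mu):=\KL(p_\theta\|p_{\bar\theta})$ is smooth and convex, with $\nabla_\mu V=\theta-\bar\theta$.

\begin{lemma}\label{lem:compact}
Under Assumption~\ref{ass}, the sublevel sets of $V$ are compact subsets of $\mathcal M$.
\end{lemma}
\begin{proof}
Suppose that $|\theta_j|\to\infty$ and $\theta_j/|\theta_j|\to e$. The function $e\cdot T$ is analytic and nonconstant, so its set of maximizers is null. Let $O$ be an open neighborhood of that set. Since $\theta_j\cdot T/|\theta_j|\to e\cdot T$ uniformly, $p_{\theta_j}(O)\to1$. By data processing,
\[
\KL(p_{\theta_j}\|p_{\bar\theta})\ge p_{\theta_j}(O)\log\frac1{p_{\bar\theta}(O)}-\log2 .
\]
We can make $p_{\bar\theta}(O)$ arbitrarily small, so the divergence tends to infinity.
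\end{proof}

\subsection{One Step of Correction}

\begin{lemma}[Local Isotropy]\label{lem:white}
Let $p$ satisfy Assumption~\ref{ass}(1), or be a nondegenerate Gaussian on $\R^d$. For every continuous, compactly supported field $H$ of symmetric matrices,
\[
h^{-1}\int u^\top Hu\,dx=\frac1d\int m\tr H\,dx+o(1).
\]
The convergence is uniform over families of fields that are compact in the supremum norm and have a common compact support.
\end{lemma}
\begin{proof}
It suffices to argue along an arbitrary sequence of $M$-accurate anchor sets with $M\to\infty$. For a continuous positive definite field $G$, put
\[
\Phi(G):=J_d\Big(\int(\det G)^{1/(d+2)}\Big)^{1+2/d}.
\]
By \eqref{eq:zador},
\begin{equation}\label{eq:upper}
\limsup h^{-1}\int|u|^2p\le\Phi(pI).
\end{equation}
On the torus we have used that distances are no larger than in a fundamental cube. The function $|u|$ is $1$-Lipschitz and $p$ is locally bounded below, so \eqref{eq:upper} forces $u\to0$ locally uniformly.

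\textbf{We first prove that, for every $G$,}
\begin{equation}\label{eq:lower}
\liminf h^{-1}\int u^\top Gu\ge\Phi(G).
\end{equation}
Take finitely many disjoint small closed cubes $B_j$, and constant matrices $G_j\succ0$ with $G\succeq G_j$ on $B_j$. Let $K_j$ be the number of anchors used by points of $B_j$. Since $u\to0$ uniformly on the cubes, each $K_j\to\infty$, and eventually no anchor serves two cubes. Hence $\sum_jK_j\le K$.

Substitute $y=G_j^{1/2}x$ and apply \eqref{eq:zador} to the uniform density on $G_j^{1/2}B_j$. With $\omega_j=(\det G_j)^{1/(d+2)}|B_j|$, this gives
\[
\int_{B_j}u^\top Gu\ge(1-o(1))J_d\,\omega_j^{1+2/d}K_j^{-2/d}.
\]
By H\"older's inequality, $\sum_j\omega_j^{1+2/d}K_j^{-2/d}\ge h(\sum_j\omega_j)^{1+2/d}$. Refining the cubes and exhausting the space proves \eqref{eq:lower}.

\textbf{We now perturb the metric.} For small $|\zeta|$, apply \eqref{eq:lower} to $G=pI+\zeta H$ and subtract \eqref{eq:upper}:
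\[
\liminf\ \zeta h^{-1}\int u^\top Hu\ \ge\ \Phi(pI+\zeta H)-\Phi(pI)=\frac\zeta d\int m\tr H+O(\zeta^2).
\]
Letting $\zeta\to0$ from each side proves the limit. On a fixed compact support, the linear functionals $H\mapsto h^{-1}\int u^\top Hu$ are uniformly bounded by \eqref{eq:upper}. This gives the uniformity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Taylor's formula gives
\[
f(x-\tau u)-f(x)=-\tau\nabla f\cdot u+\tfrac12\tau^2u^\top\nabla^2f\,u+O(|u|^3).
\]
The remainder integrates to $O(h\sup|u|)=o(h)$. The linear term also contributes only at second order. Indeed, $|u|^2=\mathrm{dist}(\cdot,\mathcal C)^2$ is Lipschitz with gradient $2u$ almost everywhere, so
\[
-\int q\,\nabla f\cdot u=\frac12\int\dv(q\nabla f)\,|u|^2 .
\]
Therefore
\begin{equation}\label{eq:H}
\int(f\circ\Pi_\tau-f)\,q=\int u^\top Hu+o(h),\qquad H:=\frac\tau2\dv(q\nabla f)I+\frac{\tau^2}2q\nabla^2f .
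\end{equation}
Lemma~\ref{lem:white} and an integration by parts give \eqref{eq:generator}. Integrating the Laplacian by parts as well, we obtain
\[
\mathcal B(q,f)=-\frac{\tau^2}{2d}\int mq\,\nabla f\cdot\Big(\nabla\log q+\Big(1+\frac d\tau\Big)\nabla\log m\Big).
\]
Since $\nabla\log m=-a\nabla\log p$ and $a(1+d/\tau)=\beta$, this is \eqref{eq:dirichlet}.
\end{proof}

\subsection{From One Step to Many}

Put $\mu^\star=\E_pT$ and define the vector field
\[
F(\mu):=\kappa(\mu^\star-\mu)+\mathcal B(p_\theta,T),
\]
where $\mathcal B$ acts on each coordinate of $T$. Let $\phi_s$ be its flow. In the setting of Theorem~\ref{thm:main} we take $\kappa=0$, and $F$ is smooth on $\mathcal U:=\mathcal M$. Since $w\le h/M$, Proposition~\ref{prop:step} turns \eqref{eq:moment} into
\begin{equation}\label{eq:sa}
\mu_{t+1}=\mu_t+hF(\mu_t)+o(h)+\xi_{t+1},
\end{equation}
uniformly for $\mu_t$ in compact subsets of $\mathcal U$. Given the past, $\xi_{t+1}$ is an average of $N$ independent centered vectors, whose sub-exponential norms are uniformly bounded on such sets. The next lemma uses only these properties.

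\begin{lemma}[Tracking the Flow]\label{lem:track}
Let $\mathcal S\subset\mathcal U$ be compact, and suppose that the flow from $\mathcal S$ exists in $\mathcal U$ up to time $L$. Fix $\varepsilon>0$. For all large $M$ and all $\delta\in(0,1)$, if $Nh\ge M\log(2/\delta)$ and $\mu_t\in\mathcal S$, then with conditional probability at least $1-\delta$,
\[
|\mu_{t+j}-\phi_{jh}(\mu_t)|\le\varepsilon\qquad\text{for }0\le j\le L/h .
\]
\end{lemma}
\begin{proof}
Decrease $\varepsilon$ so that the closed $\varepsilon$-neighborhood of $\phi_{[0,L]}(\mathcal S)$ is a compact subset of $\mathcal U$. Let $\Lambda$ be a Lipschitz constant of $F$ there. Put $e_j=|\mu_{t+j}-\phi_{jh}(\mu_t)|$, and stop the process at the first $j$ with $e_j>\varepsilon$.

Before stopping, each coordinate $\xi$ of the next noise term satisfies $\E[e^{r\xi}\mid\text{past}]\le e^{C'r^2/N}$ for $|r|\le N/C'$. Set $z=\varepsilon e^{-\Lambda L}/4$. Apply the maximal inequality for exponential supermartingales to each coordinate, with $r$ a small multiple of $\pm zNh/L$. It shows that all stopped partial sums of the noise up to step $L/h$ have norm at most $z$, except with probability $2k\,e^{-c'Nh}$. Here $k=\dim\mathcal M$, and $c'>0$ does not depend on $M,N,h,\delta$. For large $M$ this probability is at most $\delta$.

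The flow satisfies $\phi_h(\mu)=\mu+hF(\mu)+O(h^2)$. So on the good event, up to and including the stopping time,
\[
e_j\le\Lambda h\sum_{i<j}e_i+z+o(1).
\]
Gr\"onwall's inequality gives $e_j\le e^{\Lambda L}(z+o(1))<\varepsilon$, and the process does not stop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{We first analyze the flow.} Let $g=\log(p_\theta/p_{\bar\theta})$. Since $\nabla_\mu V=\theta-\bar\theta$, the derivative of $V$ along the flow is $\mathcal B(p_\theta,g)$. By \eqref{eq:dirichlet},
\[
\dot V=-\frac{\tau^2}{2d}\int mp_\theta\,\nabla g\cdot\Big(\nabla g+\nabla\log\frac{p_{\bar\theta}}{\pb}\Big)
\le-\frac{\tau^2}{4d}\Big(\min m\int p_\theta|\nabla g|^2-\eta^2\max m\Big).
\]
The function $\log(p_{\bar\theta}/\pb)$ vanishes somewhere, so
\begin{equation}\label{eq:ratio}
|\log(p_{\bar\theta}/\pb)|\le\eta\sqrt d .
\end{equation}
Hence the constant in \eqref{eq:lsi} for $p_{\bar\theta}$ is bounded in terms of $p,d,\tau$. We obtain $\dot V\le-cV+cC_1\eta^2$, with $c,C_1$ depending only on $p,d,\tau$. Thus
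\begin{equation}\label{eq:decay}
V(\phi_s(\mu))-C_1\eta^2\le e^{-cs}\big(V(\mu)-C_1\eta^2\big).
\end{equation}
The set $\mathcal S=\{V\le R+\sqrt d+C_1+1\}$ is compact by Lemma~\ref{lem:compact}. It contains $\mu_0$ and is forward invariant under the flow.

\textbf{We now return to the iterates.} We may assume that $\varepsilon\le1$. Put $\varepsilon'=\varepsilon(1-e^{-c})/2$. Divide time into windows of $\lceil1/h\rceil$ generations, each corresponding to a flow time in $[1,2]$. Apply Lemma~\ref{lem:track} with $L=2$ and failure probability $\delta/t_{\max}$, choosing its accuracy so that the error in $V$ is at most $\varepsilon'$. If a window starts at $\mu_t\in\mathcal S$ and tracking succeeds, then throughout that window
\[
V(\mu_{t+j})-C_1\eta^2\le e^{-cjh}\big(V(\mu_t)-C_1\eta^2\big)+\varepsilon' .
\]
As long as tracking has succeeded, iterating this bound gives
\[
V(\mu_t)\le e^{-cth}V(\mu_0)+C_1\eta^2+\varepsilon'\Big(1+\frac1{1-e^{-c}}\Big)\le e^{-cth}V(\mu_0)+C_1\eta^2+\varepsilon .
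\]
In particular, the next window also starts in $\mathcal S$. A union bound covers the at most $t_{\max}$ windows. Finally, \eqref{eq:ratio} converts the last display into \eqref{eq:main} with $C=C_1+2\sqrt d$. If $N=\infty$, the noise vanishes and tracking always succeeds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Part (i) follows from Theorem~\ref{thm:main} with $\bar\theta=\beta\theta^\star$ and Lemma~\ref{lem:compact}. For (ii), write \eqref{eq:moment} as
\[
\mu_{t+1}-\mu_0=(1-w)(\mu_t-\mu_0+y_t),\qquad y_t:=\E_{p_{\theta_t}}[T\circ\Pi_\tau-T].
\]
By Proposition~\ref{prop:step}, $|y_t|\le Bh$ for a constant $B$ while $\mu_t$ lies in a fixed compact neighborhood of the initial set. Since $(1-w)(\lambda+1)=\lambda$, induction gives $|\mu_t-\mu_0|\le B\lambda h$ for all $t$ once $\lambda h$ is small. The final assertion holds because $\beta=1$ exactly when $\tau=2$.
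\end{proof}

\subsection{Discussion: The Main Limitation}

The law \eqref{eq:beta} is a limit of many anchors, with the dimension and model class fixed. The threshold $M$ depends on the class, and we do not bound it explicitly. Some such dependence is necessary: a learner that reproduces the anchors exactly would make snapping act as the identity. Our results therefore make no numerical prediction for the MNIST runs of \cite{gillman}, which use a diffusion model with $K=16$ and $\lambda\le1.5$. We report no experiments.

\section{Proofs for Other Models and Other Anchors}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $S_\theta=\nabla_\theta\log p_\theta$, and let $\mathcal I(\theta)$ be the Fisher information. Choose $U$ so small that $\theta'\mapsto\E_{p_\theta}\log p_{\theta'}$ is strongly concave on $U$, uniformly in $\theta\in U$. At $\theta'=\theta$, this function has gradient zero and Hessian $-\mathcal I(\theta)$. The objective in \eqref{eq:loop} differs from it by
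\[
w(\E_{\hat p}-\E_{p_\theta})\log p_{\theta'}+(1-w)\E_{p_\theta}\big[\log p_{\theta'}\circ\Pi_\tau-\log p_{\theta'}\big].
\]
By Proposition~\ref{prop:step} and $w\le h/M$, the first two $\theta'$-derivatives of this difference are uniformly $O(h)$. Its gradient at $\theta'=\theta$ is $h\mathcal B(p_\theta,S_\theta)+o(h)$. So for $\theta$ in a smaller ball, the maximizer $\theta^+$ is unique and interior, and $\theta^+=\theta+O(h)$. Expanding the first-order condition gives
\[
\theta^+=\theta+h\,\mathcal I(\theta)^{-1}\mathcal B(p_\theta,S_\theta)+o(h).
\]
Since $p_{\bar\theta}=\pb$, formula \eqref{eq:dirichlet} yields
\[
\mathcal B(p_\theta,S_\theta)=-\mathcal E(\theta-\bar\theta)+O(\|\theta-\bar\theta\|^2),\qquad
\mathcal E_{ij}:=\frac{\tau^2}{2d}\int m\,p_{\bar\theta}\,\nabla S_{\bar\theta,i}\cdot\nabla S_{\bar\theta,j}.
\]
If $y^\top\mathcal Ey=0$, then $y\cdot S_{\bar\theta}$ is constant. It has mean zero, so it vanishes, and nonsingularity of $\mathcal I$ forces $y=0$. Thus $\mathcal I^{-1}\mathcal E$ is self-adjoint for the norm $\|\cdot\|$, with eigenvalues at least some $2c>0$. For small $r$, large $M$ and $\|\theta-\bar\theta\|\le r$, it follows that
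\[
\|\theta^+-\bar\theta\|\le(1-ch)\|\theta-\bar\theta\|+ch\min(\varepsilon,r).
\]
The ball of radius $r$ is therefore invariant, and iteration finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lloyd}]
Take $\bar\theta=\theta^\star$. All estimates below are uniform on the compact set $\mathcal S=\{V\le R+1\}$. Put $e=\theta-\theta^\star$, $g=e\cdot T$ and $\rho=p_\theta/p$. A point $z_i+u$ in the cell with anchor $z_i$ is sent to $z_i-u$. Writing $T'$ for the Jacobian of $T$, we have
\begin{align*}
T(z_i-u)-T(z_i+u)&=-2T'(z_i)u+O(\ell^3),\\
\rho(z_i+u)&=\rho(z_i)\big(1+\nabla g(z_i)\cdot u\big)+O(\ell^2).
\end{align*}
Multiply these and integrate against $p$. The centroid condition removes the term linear in $u$, leaving
\[
y:=\E_{p_\theta}[T\circ\Pi_2-T]=-2\sum_i\rho(z_i)\,T'(z_i)\Big(\int_{W_i}uu^\top p\Big)\nabla g(z_i)+O(\ell^3).
\]
Hence $|y|=O(\ell^2)$. The covariance hypothesis and a Riemann sum estimate give
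\[
e\cdot y\le-2\alpha\ell^2\int p_\theta|\nabla g|^2+O(|e|\ell^3).
\]
On $\mathcal S$, the quantities $\int p_\theta|\nabla g|^2$, $|e|^2$ and $V$ are comparable, because $1,T_1,\dots,T_k$ are linearly independent. Taylor's formula and Young's inequality now give, for suitable $c,C$ and small $\ell$,
\[
V(\mu+y)\le V(\mu)-2c\ell^2V(\mu)+O\big(\ell^3\sqrt{V(\mu)}+\ell^4\big)\le(1-c\ell^2)V(\mu)+Cc\ell^4 .
\]
By \eqref{eq:moment} and convexity of $V$,
\[
V(\mu_{t+1})\le wV_0+(1-w)\big[(1-c\ell^2)V(\mu_t)+Cc\ell^4\big].
\]
If $c\ell^2\le1$ and $C\ell^2\le1$, the iterates stay in $\mathcal S$. The fixed point of this affine recursion is at most $V_0/(1+c\lambda\ell^2)+C\ell^2$, and the claim follows.
\end{proof}

\section{Proof for the Gaussian Example}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{We first control the tails.} For optimal anchors, Propositions 2.1 and 2.3 of \cite{glp} give
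\[
|u(x)|^2\int_{B(x,|u(x)|/4)}p\ \le\ CK^{-1-2/d}\qquad\text{for all }x\text{ and }K.
\]
Since $p(x+y)+p(x-y)\ge2p(x)\exp(-y^\top\Sigma_\star^{-1}y/2)$, a ball of radius $r$ about $x$ has mass at least $c\min(r,1)^dp(x)$. It follows that $\min(|u|,1)^2\le Ch\,p^{-a}$. Also $|u(x)|\le|x|+|u(0)|\le C(1+|x|)$. Hence
\begin{equation}\label{eq:tail}
|u(x)|^2\le Ch(1+|x|)^2p(x)^{-a}.
\end{equation}
As $p$ is bounded, moving the anchors by $\sqrt h$ changes only the constant.

Let $\mathcal U$ be the set of Gaussians with $\Sigma\prec\Sigma_\star/a$. It contains $p$ and $\pb$, because $a<1$ and $a<\beta$. On compact subsets of $\mathcal U$, we have $p_\theta p^{-a}\le Ce^{-c|x|^2}$. For quadratic $f$, identity \eqref{eq:H} holds without a remainder, and $H$ is $p_\theta$ times a quadratic polynomial. By \eqref{eq:tail},
\[
h^{-1}|u^\top Hu|+m|\tr H|\le C(1+|x|)^4e^{-c|x|^2}.
\]
We may therefore cut off $H$, apply Lemma~\ref{lem:white}, and remove the cutoff. Gaussian decay also justifies the integrations by parts. So Proposition~\ref{prop:step} holds for quadratic $f$, uniformly on compact subsets of $\mathcal U$, and $F$ is smooth on $\mathcal U$.

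The bound $|T(\Pi_\tau x)|\le C(1+|x|^2)$ makes the noise uniformly sub-exponential. Since $w/h\to\kappa$ and $\mu_0\to\mu^\star$, both \eqref{eq:sa} and Lemma~\ref{lem:track} apply. Let $\bar\mu$ be the mean parameter of $\mathcal N(0,\bar\Sigma)$. We show in each case that $\bar\mu$ is asymptotically stable and attracts $\mu^\star$.

\textbf{Case (a).} By \eqref{eq:dirichlet}, $\KL(p_\theta\|\pb)$ is a strict Lyapunov function near $\bar\mu$, which gives asymptotic stability. Rotate coordinates so that $\Sigma_\star=\mathrm{diag}(\sigma_i^2)$. Formula \eqref{eq:generator} reads
\begin{equation}\label{eq:gaussgen}
\mathcal B(q,f)=\frac{\tau^2}{2d}\int mq\,\big(\Delta f-(\beta-a)\Sigma_\star^{-1}x\cdot\nabla f\big).
\end{equation}
By symmetry, the flow preserves the family $q=\mathcal N(0,\mathrm{diag}(v_i\sigma_i^2))$. For such $q$, the function $mq$ is $m(0)\prod_j(1-av_j)^{-1/2}$ times a centered Gaussian density with variances $v_i\sigma_i^2/(1-av_i)$. Taking $f=x_i^2$ gives
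\[
\sigma_i^2\dot v_i=\frac{\tau^2m(0)}d\prod_j(1-av_j)^{-1/2}\cdot\frac{1-\beta v_i}{1-av_i}.
\]
Starting from $1$, each $v_i$ stays between $1$ and $1/\beta$ and converges to $1/\beta$.

\textbf{Case (b).} For $\Sigma_\star=I$, a Gaussian integral gives $m(0)=2\pi J_d(d+2)/d$, so $A=\tau^2m(0)/d$. By \eqref{eq:gaussgen}, the flow on centered Gaussians is
\[
\dot\Sigma=\kappa(I-\Sigma)+A\det(I-a\Sigma)^{-1/2}(I-\beta\Sigma)(I-a\Sigma)^{-1}.
\]
For $\Sigma=yI$ this becomes
\[
\dot y=(1-ay)^{-1-d/2}\,\Gamma(y),\qquad \Gamma(y):=\kappa(1-y)(1-ay)^{1+d/2}-A(\beta y-1).
\]
Since $\tau\le2$, we have $\beta\ge1$. Moreover $\Gamma'<0$ on $(0,1]$ and $\Gamma(1/\beta)\ge0\ge\Gamma(1)$. So \eqref{eq:crossover} has a unique root $v$ in $[1/\beta,1]$, and the solution from $y=1$ converges to it.

By rotation and reflection symmetry, the Jacobian of $F$ at $\bar\mu$ preserves the mean directions, the scalar covariance direction, and the traceless covariance directions. Its eigenvalues on these three spaces are, respectively,
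\[
-\kappa-\frac{A(\beta-a)}{2(1-av)^{1+d/2}},\qquad
\frac{\Gamma'(v)}{(1-av)^{1+d/2}},\qquad
-\kappa-\frac{A(\beta-a)}{(1-av)^{2+d/2}} .
\]
All are negative, so $\bar\mu$ is asymptotically stable.

\textbf{Finally, we transfer this to the iterates.} It suffices to prove $|\mu_t-\bar\mu|\le\varepsilon$. Choose $r<\varepsilon/2$ so that trajectories from the closed ball $B$ of radius $r$ about $\bar\mu$ stay within $\varepsilon/2$ of $\bar\mu$ and converge to it uniformly. Choose $L\ge2$ and a compact neighborhood $\mathcal S_0$ of $\mu^\star$ such that $\phi_s(\mathcal S_0\cup B)$ lies within $r/2$ of $\bar\mu$ for all $s\in[L-1,L]$. For large $M$, we have $\mu_0\in\mathcal S_0$.

Apply Lemma~\ref{lem:track} to $\mathcal S_0\cup B$ on windows of $\lfloor L/h\rfloor$ generations, with accuracy $r/2$ and failure probability $\delta/t_{\max}$. With probability at least $1-\delta$, every window ends in $B$, and every window after the first stays within $\varepsilon$ of $\bar\mu$.
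\end{proof}

\end{document}
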